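\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\XX}{\mathbf{X}}
\newcommand{\YY}{\mathbf{Y}}
\newcommand{\ZZ}{\mathbf{Z}}
\newcommand{\Ei}{E^{\mathrm{i}}}
\newcommand{\Et}{E^{\mathrm{t}}}
\newcommand{\EX}{E^{\mathrm{X}}}
\newcommand{\EtX}{E^{\mathrm{tX}}}

\title{A short proof of the universality of conformal prediction under randomness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  Conformal predictors are valid for all exchangeable data,
  and one might hope to do better by requiring validity
  only for independent and identically distributed data.
  Vovk has shown that the gain in e-values is, on average, at most a factor of $\e$.
  This paper proves his theorem, in full generality, by one chain of inequalities
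  that applies the definition of validity to a mixture of two distributions.
  The argument gives the best constant for each size of the training set.
  It also connects p-predictors with conformal p-predictors directly
  and removes a square root from the known bounds
  for predictors that depend on the order of the training examples.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Data in machine learning are usually modelled as independent and identically distributed (IID),
which is known as the assumption of \emph{randomness}.
The guarantees of conformal prediction \cite{book} need only exchangeability,
and so it is conceivable that some predictor tailored to randomness is much more efficient.
Nouretdinov, V'yugin, and Gammerman \cite{NVG} ruled this out for classification,
to within the unspecified constants of the algorithmic theory of randomness.
Vovk \cite[Theorem~5]{universality} obtained a statement for arbitrary label spaces
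with the explicit constant $\e$;
the history is told in \cite{history}.
His theorem is the subject of this paper.

The only earlier proof that we know is the original one \cite[Sect.~A.1]{universality}.
It constructs three auxiliary functions of the data
and bounds the quantity of interest, for each data sequence,
by the product of two e-variables of different kinds,
one testing the bag of examples and the other their order.
Our proof needs no such decomposition.
We fix the data distribution first.
The quantity to be bounded is then the expectation of a symmetric function
of an IID sample with one outlier,
and that expectation can be read off from the expansion of a single product measure.

Several ingredients have precedents.
Perturbing examples at the rate $1/(n+1)$, where $n$ is the size of the training set,
and keeping the case of exactly one perturbation is Vovk's idea \cite{universality};
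it is the part of his proof that we retain.
Tibshirani, Barber, and Ramdas \cite[Sect.~4]{TBR} express the efficiency of set predictors
through a product measure whose last factor has been altered, as we do,
although their universality theorem concerns validity under exchangeability.
For two point masses, the middle inequality in our chain \eqref{eq:chain}
is contained in the calculation of \cite[proof of Proposition~5]{finite}.
Finally, the bound that it yields is an elementary analogue, for positive measures,
of Harris's polarization inequality for homogeneous polynomials \cite{Harris};
Janson \cite{Janson} relates polarization to finite exchangeability.
None of these results is used in our proofs.

Section~\ref{sec:definitions} contains the definitions.
Section~\ref{sec:results} states and proves Vovk's theorem,
compares the two proofs, and gives a version for p-values.
Section~\ref{sec:classification} deals with classification and optimality,
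and Sect.~\ref{sec:conclusion} concludes.
The supplementary results are proved in Appendix~\ref{app:proofs},
and Appendix~\ref{app:general} strengthens the known bounds for order-dependent predictors.
The proof of the main theorem uses neither appendix.

Results of \cite{universality} are numbered as in its arXiv version.
Throughout, $\e$ is Euler's number, $n\ge1$ is fixed, and
\[
  c_n:=\left(\frac{n}{n+1}\right)^n>\e^{-1},
\]
the inequality following from $1+1/n<\e^{1/n}$.

\section{Definitions}
\label{sec:definitions}

We use the setting and terminology of \cite{universality}.
An \emph{example} $z=(x,y)$ is an element of $\ZZ:=\XX\times\YY$,
where the \emph{object space} $\XX$ is a non-empty measurable space
and the \emph{label space} $\YY$ is a measurable space with a non-trivial $\sigma$-algebra.
From training examples $z_1,\dots,z_n$ and a test object $x_{n+1}$
we wish to predict the label of $z_{n+1}=(x_{n+1},y_{n+1})$.

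Let $E:\ZZ^{n+1}\to[0,\infty]$ be measurable.
We call it a \emph{randomness e-variable} when $\int E\dd Q^{n+1}\le1$
for all probability measures $Q$ on $\ZZ$,
and an \emph{exchangeability e-variable} when its integral is at most 1
under all exchangeable probability measures on $\ZZ^{n+1}$.
Such functions are also called \emph{e-predictors}:
a large value of $E(z_1,\dots,z_n,x_{n+1},y)$ is evidence against the label $y$.
A function is \emph{train-invariant} when reordering $z_1,\dots,z_n$ does not change it,
and a \emph{conformal} e-predictor is a train-invariant exchangeability e-predictor.

Randomness, exchangeability, and conformal \emph{p-predictors}
are measurable functions $P:\ZZ^{n+1}\to[0,1]$ defined in the same way,
the requirement now being that $\{P\le\alpha\}$ should have probability at most $\alpha$
for each $\alpha\in(0,1)$.

Every randomness e-variable $E$ is finite:
taking for $Q$ the empirical distribution of $z_1,\dots,z_{n+1}$
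gives $E(z_1,\dots,z_{n+1})\le(n+1)^{n+1}$.
Set
\[
  \Ei(z_1,\dots,z_{n+1})
  :=
  \frac{1}{(n+1)!}\sum_{\pi}E(z_{\pi(1)},\dots,z_{\pi(n+1)}),
  \qquad
  \EX:=\frac{E}{\Ei},
\]
where the sum is over all permutations of $\{1,\dots,n+1\}$,
and $\EX:=1$ wherever $\Ei=0$.
The average of $\EX$ over the permutations of any sequence is 1.
Hence $\EX$ is an exchangeability e-predictor,
and it is conformal if $E$ is train-invariant.
In all other ratios we take $0/0:=0$.
Then
\begin{equation}\label{eq:ratio}
  E/\EX\le\Ei,
\end{equation}
since the left-hand side is $\Ei$ where $E>0$ and is 0 elsewhere.

\section{Main results}
\label{sec:results}

Predictors will be compared at a label drawn from $B(\cdot\mid z_{n+1})$,
where $B$ is an arbitrary Markov kernel from $\ZZ$ to $\YY$.
In binary classification, for instance, $B$ may always choose the false label.

\subsection{From randomness e-prediction to exchangeability e-prediction}
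\label{subsec:e}

The first claim below is Theorem~5 of \cite{universality}.
Train-invariance is not assumed.

\begin{theorem}[Vovk]\label{thm:main}
  For any randomness e-predictor $E$ and any Markov kernel $B$ from $\ZZ$ to $\YY$,
  the function
  \[
    G(z_1,\dots,z_{n+1})
    :=
    \e^{-1}\int
    \frac{E(z_1,\dots,z_n,x_{n+1},y)}{\EX(z_1,\dots,z_n,x_{n+1},y)}
    \,B(\mathrm{d}y\mid z_{n+1})
  \]
  is a randomness e-variable.
  This remains true with $c_n$ in place of $\e^{-1}$.
\end{theorem}

So for IID data the factor by which $E$ outperforms $\EX$ has mean at most $\e$.
The reason is that a sample with one outlier in a random position
is a common outcome of IID sampling from a slightly contaminated distribution,
and $E$ has to be valid for that distribution too.

\begin{proof}
  Fix a probability measure $Q$ on $\ZZ$.
  Let $Q'$ be the distribution of an example $z\sim Q$
  after its label has been redrawn from $B(\cdot\mid z)$,
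  and put $M:=(nQ+Q')/(n+1)$.
  Then
  \begin{equation}\label{eq:chain}
    1
    \ge
    \int\Ei\dd M^{n+1}
    \ge
    c_n\int\Ei\dd(Q^n\times Q')
    \ge
    \int G\dd Q^{n+1}.
  \end{equation}
  The first inequality holds because $M^{n+1}$ is permutation-invariant,
  and so gives $\Ei$ the same integral as $E$.
  For the second, multiply out $M^{n+1}$
  and keep only the $n+1$ products in which $Q'$ occurs once.
  Each has coefficient $c_n/(n+1)$,
  and all give the same integral to the symmetric function $\Ei$.
  The third, for either constant in $G$,
  follows from \eqref{eq:ratio} and the definition of $Q'$.
\end{proof}

The only background fact used here is Tonelli's theorem for Markov kernels,
which holds on arbitrary measurable spaces and includes the measurability of $G$.

Let us see what has been saved.
The proof in \cite[Sect.~A.1]{universality} introduces
the mean $G_1$ of $\Ei$ after one randomly chosen example is relabelled,
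the mean $G_2$ of $\Ei$ after each example is relabelled independently
with probability $1/(n+1)$,
and the ratio $G_3$ of the mean of $\Ei$ after the last example is relabelled to $G_1$.
It then combines four facts:
\begin{itemize}
\item[(a)]
  $G_2$ is a symmetric randomness e-variable;
\item[(b)]
  $G_2\ge G_1/\e$ for every data sequence;
\item[(c)]
  $G_3$ is an exchangeability e-variable;
\item[(d)]
  a symmetric randomness e-variable times an exchangeability e-variable
  is a randomness e-variable.
\end{itemize}
(Only (b) is argued there; the other three are left to the reader.)
The first two inequalities in \eqref{eq:chain} do the work of (a) and (b),
without $G_1$ or $G_2$ having to be constructed.
The function $G_3$ and facts (c) and (d) have no counterpart in our proof.
Their role is to move the outlier from a random position to the last one,
which is unnecessary once we take expectations,
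because the expectation of $\Ei$ does not depend on that position.
In particular, our proof uses no property of the class of exchangeability e-variables.

\subsection{From randomness p-prediction to conformal p-prediction}
\label{subsec:p}

For a measurable $H:\ZZ^{n+1}\to[0,\infty]$ write
\[
  B[H](z_1,\dots,z_{n+1})
  :=
  \int H(z_1,\dots,z_n,x_{n+1},y)\,B(\mathrm{d}y\mid z_{n+1}).
\]
With $Q$ and $Q'$ as in the proof above,
\begin{equation}\label{eq:B}
  \int B[H]\dd Q^{n+1}=\int H\dd(Q^n\times Q').
\end{equation}
Hence \eqref{eq:chain} shows that $c_nB[H]$ is a randomness e-variable whenever $H\le\Ei$.
Theorem~\ref{thm:main} is the case $H=E/\EX$,
and another choice of $H$ covers p-values.

Given a train-invariant randomness p-predictor $P$, let
\[
  p_i:=P(z_{i+1},\dots,z_{n+1},z_1,\dots,z_i),
  \qquad i=1,\dots,n+1,
\]
be its output when $z_i$ is treated as the test example, and set
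\begin{equation}\label{eq:rank}
  P'(z_1,\dots,z_{n+1})
  :=
  \frac{\left|\{i\mid p_i\le p_{n+1}\}\right|}{n+1}.
\end{equation}
This is the usual conformal p-value with $P$ as conformity score
(cf.\ \cite[Remark~2]{universality}).
A \emph{calibrator} \cite{VW} is a non-increasing function $f:[0,1]\to[0,\infty]$
with $\int_0^1f\le1$.

\begin{corollary}\label{cor:p}
  Let $P$ be a train-invariant randomness p-predictor.
  Then $P'$ is a conformal p-predictor,
  and $c_nB[P'f(P)]$ is a randomness e-variable
  for every Markov kernel $B$ and every calibrator $f$.
\end{corollary}

The choice $f(p):=\delta p^{\delta-1}$, $\delta\in(0,1)$,
gives the train-invariant case of \cite[Corollary~7]{universality},
now with the same $P'$ for all $\delta$.
The choice $f:=\alpha^{-1}1_{[0,\alpha]}$ gives,
by \eqref{eq:B} and Markov's inequality,
\[
  (Q^n\times Q')\bigl(P\le\alpha\text{ and }P'\ge\e\alpha/\epsilon\bigr)\le\epsilon
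\]
for all $\alpha,\epsilon\in(0,1)$.
Neither this bound nor the construction \eqref{eq:rank} involves e-values;
a direct connection of this kind is asked for in \cite[Sect.~5]{universality}.

\section{Classification and optimality}
\label{sec:classification}

Suppose $\YY$ is finite and discrete,
and let $B(\cdot\mid z)$ be uniform on $\YY$.
Fix $\alpha,\epsilon\in(0,1)$ and apply Corollary~\ref{cor:p}
with $f:=\alpha^{-1}1_{[0,\alpha]}$.
For IID data the resulting e-variable is below $1/\epsilon$
with probability at least $1-\epsilon$, and in that case
\[
  \bigl\{y\mid P'(z_1,\dots,z_n,x_{n+1},y)>\e\left|\YY\right|\alpha/\epsilon\bigr\}
  \subseteq
  \bigl\{y\mid P(z_1,\dots,z_n,x_{n+1},y)>\alpha\bigr\}.
\]
Thus the prediction set of $P$ typically contains a conformal prediction set
at a proportionally larger significance level.

Returning to general $\YY$,
we know from \cite[Theorem~6]{universality} that $\e^{-1}$
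is the best constant that works for all $n$.
The example in \cite[Remark~10]{universality} can be used to show
that $c_n$ is the best constant for each $n$,
however the competing predictor is chosen.

\begin{theorem}\label{thm:optimal}
  There exist a Markov kernel $B$, a train-invariant randomness e-predictor $E$,
  a train-invariant randomness p-predictor $P$, and a calibrator $f$
  with the following property.
  If $c>c_n$, $E^*$ is an exchangeability e-predictor,
  and $P^*$ is an exchangeability p-predictor,
  then neither $cB[E/E^*]$ nor $cB[P^*f(P)]$ is a randomness e-variable.
\end{theorem}

\section{Conclusion}
\label{sec:conclusion}

The universality of conformal prediction at a data distribution $Q$
follows from validity at one other distribution, $(nQ+Q')/(n+1)$,
and nothing is lost in the constant.
Two questions are left aside here:
\begin{itemize}
\item
  In Corollary~\ref{cor:p} one conformal p-predictor serves all calibrators,
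  whereas in Corollary~\ref{cor:p-general} below it depends on the calibrator.
  Is this dependence necessary in the absence of train-invariance?
\item
  We have not revisited the lower bounds for multi-class classification
  \cite[Theorems~8 and~9]{universality}.
  Do they have comparably short proofs?
\end{itemize}

\begin{thebibliography}{9}

\bibitem{Harris}
Lawrence~A. Harris.
Bounds on the derivatives of holomorphic functions of vectors.
In \emph{Analyse fonctionnelle et applications (Rio de Janeiro, 1972)},
pages 145--163. Hermann, Paris, 1975.

\bibitem{Janson}
Svante Janson.
Tensor norms on ordered normed spaces, polarization constants, and exchangeable distributions.
arXiv:1811.02450, 2018.

\bibitem{NVG}
Ilia Nouretdinov, Vladimir V'yugin, and Alex Gammerman.
Transductive Confidence Machine is universal.
In \emph{Algorithmic Learning Theory (ALT 2003)}, pages 283--297. Springer, 2003.

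\bibitem{TBR}
Ryan~J. Tibshirani, Rina Foygel Barber, and Aaditya Ramdas.
Conformal prediction through the lens of hypothesis testing:
universality, impossibility, and optimality.
arXiv:2608.27310, 2026.

\bibitem{history}
Vladimir Vovk.
Randomness, exchangeability, and conformal prediction.
arXiv:2501.11689, 2025.

\bibitem{universality}
Vladimir Vovk.
Universality of conformal prediction under the assumption of randomness.
arXiv:2502.19254, 2025.
Conference version: \emph{Proceedings of Machine Learning Research} 313:1--18 (ALT 2026).

\bibitem{finite}
Vladimir Vovk.
Exchangeability and randomness for infinite and finite sequences.
arXiv:2512.22162, version of August 2026.

\bibitem{book}
Vladimir Vovk, Alex Gammerman, and Glenn Shafer.
\emph{Algorithmic Learning in a Random World}.
Springer, second edition, 2022.

\bibitem{VW}
Vladimir Vovk and Ruodu Wang.
E-values: calibration, combination, and applications.
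\emph{Annals of Statistics}, 49:1736--1754, 2021.

\end{thebibliography}

\appendix
\section{Proofs}
\label{app:proofs}

\subsection{Proof of Corollary~\ref{cor:p}}
\label{subapp:p}

Reordering the training examples permutes $p_1,\dots,p_n$ and fixes $p_{n+1}$,
so $P'$ is train-invariant.
At most $\alpha(n+1)$ of the $n+1$ cyclic shifts of a sequence satisfy $P'\le\alpha$,
as we see by considering, among those that do, one with the largest value of $P$.
Exchangeable measures are invariant under cyclic shifts,
and so $P'$ is a conformal p-predictor.

Under every $Q^{n+1}$, $P$ is stochastically at least as large
as a uniform random variable on $[0,1]$.
Therefore $E:=f(P)$ is a randomness e-variable.
By the train-invariance of $P$ and the monotonicity of $f$,
\[
  \Ei=\frac{1}{n+1}\sum_{i=1}^{n+1}f(p_i)\ge P'f(P).
\]
Now apply \eqref{eq:B} with $H:=P'f(P)$ and the first two inequalities in \eqref{eq:chain}.
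\qed

\subsection{Proof of Theorem~\ref{thm:optimal}}

Choose an object $x$, a measurable set $A\subseteq\YY$, and labels $a\in A$ and $b\notin A$.
Let $D$ be the event that $y_1,\dots,y_n\notin A$ and $y_{n+1}\in A$.
For any $Q$, writing $\theta:=Q(\XX\times A)$, we have
\[
  Q^{n+1}(D)=(1-\theta)^n\theta\le\frac{c_n}{n+1}=:\alpha.
\]
Let $P$ be $\alpha$ on $D$ and 1 elsewhere,
let $f:=\alpha^{-1}1_{[0,\alpha]}$, and let $E:=f(P)=\alpha^{-1}1_D$.
Then $P$ and $E$ are train-invariant randomness predictors.
Let $B$ always choose the label $a$.

Consider the sequence $\zeta:=((x,b),\dots,(x,b),(x,a))\in D$.
The average of the point masses at its $n+1$ rearrangements is exchangeable,
whence $E^*(\zeta)\le n+1$ and $P^*(\zeta)\ge1/(n+1)$.
So both $E/E^*$ and $P^*f(P)$ are at least $1/c_n$ at $\zeta$.
When $Q$ is the point mass at $(x,b)$,
the expectations of $cB[E/E^*]$ and $cB[P^*f(P)]$ under $Q^{n+1}$
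are therefore at least $c/c_n>1$.
\qed

\section{Reduction to conformal predictors without train-invariance}
\label{app:general}

If $E$ is not train-invariant, $\EX$ need not be conformal.
Let $H^{\mathrm{t}}$ denote the average of a function $H$
over the $n!$ permutations of the training examples.
Following \cite[Appendix~B]{universality},
put $\EtX:=\Et/\Ei$, with $\EtX:=1$ wherever $\Ei=0$.
This function is train-invariant and averages to 1 over the permutations of any sequence,
so it is a conformal e-predictor.

Corollary~13 of \cite{universality} says that
$\e^{-1/2}B\bigl[\sqrt{E/\EtX}\bigr]$ is a randomness e-variable.
The square root comes from joining two separate bounds by the Cauchy--Schwarz inequality.
Working with $Q^n\times Q'$ makes it unnecessary.

\begin{theorem}\label{thm:general}
  For any randomness e-predictor $E$ and any Markov kernel $B$,
  $c_nB[E/\EtX]$ is a randomness e-variable.
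\end{theorem}

\begin{proof}
  Let $H:=E/\EtX$.
  As $\EtX$ is train-invariant,
  $H^{\mathrm{t}}$ equals $\Et/\EtX=\Ei$ where $\Et>0$ and vanishes elsewhere.
  Permuting the training examples preserves $Q^n\times Q'$, and so
  \[
    \int H\dd(Q^n\times Q')
    =
    \int H^{\mathrm{t}}\dd(Q^n\times Q')
    \le
    \int\Ei\dd(Q^n\times Q')
    \le
    1/c_n
  \]
  by \eqref{eq:chain}.
  It remains to use \eqref{eq:B}.
\end{proof}

This implies the square-root version by Jensen's inequality,
and the constant is optimal by Theorem~\ref{thm:optimal}.

\begin{corollary}\label{cor:p-general}
  For any randomness p-predictor $P$ and any calibrator $f$
  there is a conformal p-predictor $P''$ such that
  $c_nB[P''f(P)]$ is a randomness e-variable for every Markov kernel $B$.
\end{corollary}

\begin{proof}
  As in Sect.~\ref{subapp:p}, $E:=f(P)$ is a randomness e-variable.
  By Markov's inequality, $P'':=\min(1,1/\EtX)$ is a conformal p-predictor.
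  Since $P''f(P)\le E/\EtX$, Theorem~\ref{thm:general} applies.
\end{proof}

With $f(p):=\delta p^{\delta-1}$,
this removes the square root from \cite[Corollary~14]{universality} as well.

\end{document}
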